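# Two Options Suffice: Certifying Hierarchical Policy Values with One Bit of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of an environment can predict the value of every flat policy exactly and still misjudge a hierarchical policy. We ask whether this failure recurs: can a model be right about every policy with $k$ options and wrong about one with more? For $k\ge2$ it cannot. Two finite MDPs that assign the same return to every two-option policy assign the same return to every history-dependent policy, and we characterize all such pairs. The result is stable, with no dependence on the number of states or actions. In episodic MDPs of horizon $H$, error $\epsilon$ on two-option policies implies error $O(H\sqrt K\epsilon)$ on $K$-option policies, which is optimal up to a constant. In discounted MDPs the bound is $\tilde O(H^2\sqrt K\epsilon)$, and neither exponent can be lowered. A third option removes one factor of $H$.

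## 1 Introduction

A model used for off-policy evaluation (OPE) is judged by the returns it predicts for target policies. A hierarchical target selects among options and follows each until it terminates (Sutton et al., 1999). Deng and Hanna (2026) observe that flat fitted Q-evaluation, applied to the policy that redraws an option at every step, retains a bias that more data cannot remove. They eliminate it by tracking the active option. Their analysis separates policies with one option from policies with several. It suggests a further question: how many options must an evaluator handle correctly before its answers determine the value of every hierarchical policy?

The closest existing theory is proper value equivalence (Grimm et al., 2021), which requires a model to reproduce the value function of every flat policy. Such a model suffices for optimal planning, but it can be badly wrong about a hierarchical policy. The simulation lemma (Kearns and Singh, 2002) covers all policies, but it assumes accurate transition probabilities, which returns do not identify. We know of no earlier bound that transfers accuracy of returns from policies with little memory to policies with more.

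This paper shows that two options are enough. We rescale an MDP to a normal form that discards everything returns cannot detect. Two-option policies measure the distance between normal forms in a cut norm, and that distance controls the error of every $K$-option policy.

The paper contributes three results. First, exact evaluation of all flat policies leaves hierarchical returns undetermined (Proposition 2.3). Second, two-option returns determine all returns, exactly and approximately (Theorems 3.3 and 3.4, Corollary 3.6). Third, explicit instances show that the episodic bound is sharp and that each exponent of the discounted bound is optimal (Theorem 4.1). Appendix A contains all proofs.

## 2 Problem Formulation

This section defines how well a class of policies distinguishes two models.

### 2.1 Models and Policies

Fix finite sets $\mathcal S$ and $\mathcal A$ with $|\mathcal A|\ge2$. A model $\mathcal M=(P,r,\rho)$ has an initial distribution $\rho$, a reward $r(s,a)\ge0$, and a substochastic kernel $P$. The mass missing from a row of $P$ is the probability that the process stops. We consider two settings, both with returns in $[0,1]$.

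- **Discounted.** $P$ is $\gamma$ times a stochastic kernel, $H=1/(1-\gamma)$, and $r\le1/H$.
- **Episodic.** $\mathcal S$ consists of $H$ layers, and $\rho$ is supported on the first. $P$ moves from each layer to the next and vanishes on the last. Rewards sum to at most one along every path.

A *flat* policy $\pi$ is a stationary Markov policy, with transition matrix $P_\pi$ and value function $V^\pi$. For any policy $\Pi$, let $d^\Pi$ give the expected numbers of visits to states or state-action pairs, and let $J(\Pi)=\sum_{s,a}d^\Pi(s,a)r(s,a)$. Measures are row vectors, functions are column vectors, and $\xi\odot f$ is the measure $\xi(s)f(s)$. The letters $c,C$ denote positive absolute constants.

**Definition 2.1 ($K$-option policy).** A $K$-option policy consists of flat policies $\pi_o$ and termination functions $\beta_o:\mathcal S\to[0,1]$ for $K$ options $o$, together with a high-level policy $\mu(o\mid s)$. The first option is drawn from $\mu(\cdot\mid s_0)$, and the active option $o$ acts by $\pi_o$. On arrival at $s'$, it is replaced by a draw from $\mu(\cdot\mid s')$ with probability $\beta_o(s')$.

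### 2.2 Comparing Models through Hierarchical Policies

Let $\mathcal M$ and $\mathcal M'$ have the same states, actions, and discount factor or layers. Their kernels, rewards, and initial distributions may all differ. Primes mark quantities of $\mathcal M'$.

**Definition 2.2 (Option discrepancy).** $D_K$ is the supremum of $|J(\Pi)-J'(\Pi)|$ over all $K$-option policies. $D_\infty$ is the supremum over all history-dependent policies.

Thus $D_1\le D_2\le\dots\le D_\infty$, and $D_1$ compares flat policies. The class behind $D_\infty$ includes continuous option sets and time-dependent termination.

**Proposition 2.3 (Flat evaluation is insufficient).** For every $\gamma\in(0,1)$ there are two discounted models with $D_2\ge\gamma^3/2$ in which every flat policy has the same action-value function and the same state-action occupancy.

Any procedure that sees the dynamics only through exact flat action-values and occupancies therefore errs by at least $\gamma^3/4$ on one of these models. This extends the irreducibility result of Deng and Hanna from one flat substitute to all flat policies used together.

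## 3 Certification with Two Options

Section 3.1 bounds every $D_K$ by a single cut discrepancy. Sections 3.2 and 3.3 bound that discrepancy by $D_2$.

### 3.1 A Normal Form and Its Cut Discrepancy

Returns do not reveal transition probabilities. For example, halving the probability of reaching a state can be offset by doubling the rewards that follow it. The following normalization removes this freedom.

Let $\pi^+$ and $\pi^-$ be deterministic flat policies that maximize and minimize the return from every state, with values $V^+$ and $V^-$. Put $W=V^+-V^-$ and $Q^\pm=r+PV^\pm$. The *normal form* $\tilde{\mathcal M}$ has initial measure $\tilde\rho=\rho\odot W$. Where $W(s)>0$, its kernel and reward are

$$
\tilde P(s'\mid s,a)=\frac{P(s'\mid s,a)W(s')}{W(s)},\qquad
\tilde r(s,a)=\frac{Q^-(s,a)-V^-(s)}{W(s)} .
$$

Where $W(s)=0$, every action is both best and worst. There we choose $\pi^+(s)\ne\pi^-(s)$ and set $\tilde P(\cdot\mid s,a)=0$ and $\tilde r(s,a)=\mathbf 1\{a=\pi^+(s)\}$. Write $\tilde d$, $\tilde J$, and $v$ for occupancies, returns, and value functions in $\tilde{\mathcal M}$.

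**Lemma 3.1 (Normal form).** We have $\tilde r\ge0$ and $\tilde r+\tilde P\mathbf 1\le1$. Under every policy the normal form stops in finite expected time and has values in $[0,1]$. For every policy $\Pi$ and flat policy $\pi$,

$$
\tilde d^\Pi=d^\Pi\odot W,\qquad J(\Pi)=\rho V^-+\tilde J(\Pi),\qquad Wv^\pi=V^\pi-V^- .
$$

Moreover, $v^{\pi^+}\equiv1$ and $v^{\pi^-}\equiv0$.

The normal form is thus a game that can be won surely or lost surely from every state. For a deterministic flat policy $\pi$, define a bilinear form, and from it the *cut discrepancy*:

$$
\langle f,g\rangle_\pi=(\tilde d'^\pi\odot f)(\tilde P_\pi-\tilde P'_\pi)g,\qquad
\chi=\max_\pi\ \max_{|f|\le1,\ |g|\le1}\langle f,g\rangle_\pi .
$$

**Proposition 3.2 (Simulation in cut norm).** In both settings,

$$
D_K\le D_1+\|\tilde\rho-\tilde\rho'\|_1+(1+\sqrt{2K})\,\chi .
$$

The same bound holds for $D_\infty$ with $K=|\mathcal S|$.

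### 3.2 Episodic Models

In an episodic model, one bit can test one layer. The policy sets the bit with probability $f(s)$ and keeps it with probability $g(s')$ at the next state. If the bit survives, the policy changes its behavior for the rest of the episode.

**Theorem 3.3 (Episodic certification).** Any two episodic models satisfy

$$
D_K\le58\,H\sqrt K\,D_2\qquad\text{and}\qquad D_\infty\le58\,H\sqrt{|\mathcal S|}\,D_2 .
$$

### 3.3 Discounted Models

Without layers, states recur and the test interferes with itself. Later visits can overwrite the bit. The marked option must also take the tested action at states where it may later need a different action to change the return. The proof handles the first problem by switching slowly. It handles the second by taking the tested action at a rate obtained from the time-reversed chain.

**Theorem 3.4 (Discounted certification).** If two discounted models have $D_2\le\epsilon$ with $0<\epsilon\le1$, then

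$$
D_K\le C\,H^2\sqrt K\,\epsilon\log^5(e/\epsilon).
$$

The same bound holds for $D_\infty$ with $K=|\mathcal S|$.

**Proposition 3.5 (A third option).** If two discounted models have $D_3\le\epsilon$ with $0<\epsilon\le1$, then $D_K\le C\,H\sqrt K\,\epsilon\log^4(e/\epsilon)$.

**Corollary 3.6 (Exact equivalence).** In both settings, the following are equivalent:

1. $D_2=0$.
2. $D_\infty=0$.
3. The models have the same minimal return, $\tilde\rho=\tilde\rho'$, and $(\tilde P,\tilde r)=(\tilde P',\tilde r')$ at every state reachable in either normal form.

**Consequence for OPE.** Suppose an estimator, which may be model-free, is accurate to $\epsilon$ simultaneously on all two-option policies. Some model matches all of its estimates to within $\epsilon$, since the true one does. Every such model has $D_2\le2\epsilon$ against the truth. The theorems then bound its error on every hierarchical policy.

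## 4 Hard Instances

The constructions in this section answer two questions.

1. Is the factor $H\sqrt K$ in Theorem 3.3 necessary?
2. Is the second factor of $H$ in Theorem 3.4 necessary?

### 4.1 Construction

Let $K\ge4$, and let $n\ge K/4$ be the largest power of two not exceeding $K-2$. Let $E$ be the Kronecker product of a Hadamard matrix of order $n/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. It has entries $\pm1$, zero row and column sums, and operator norm $\sqrt{2n}$.

Let $\mathcal X$ and $\mathcal Y$ each contain $n$ states, and let $\theta\in(0,1]$. A *probe* moves from $x\in\mathcal X$ to $y\in\mathcal Y$ with probability

$$
\frac{1+E_{xy}}n\ \text{ in }\mathcal M,\qquad \frac{1+(1-2\theta)E_{xy}}n\ \text{ in }\mathcal M' .
$$

A pair with $E_{xy}=-1$ is *forbidden*. A probe produces one with probability $0$ in $\mathcal M$ and $\theta$ in $\mathcal M'$. The models agree otherwise. Actions matter only at a decision state $z$, where action 1 yields value one and action 0 yields value zero.

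**Episodic instance.** A start state is followed by $T=\lfloor(H-2)/2\rfloor$ rounds and then by $z$. Each round has its own copies of $\mathcal X$ and $\mathcal Y$, and consists of a uniform $x$ followed by a probe. If $H$ is odd, the start is padded with one more state.

**Discounted instance.** Let $p=1/(2H)$. The transitions before discounting are as follows.

- The start state leads to a uniform $x$.
- From $x$, the chain moves to $z$ with probability $p$, probes with probability $p$, and otherwise moves to a uniform state of $\mathcal X$.
- Every $y$ leads to a relay state. The relay moves to a uniform $x$ with probability $p$, and otherwise to a uniform $y$.
- From $z$, the action selects one of two absorbing states.

### 4.2 Results

**Theorem 4.1 (Lower bounds).** For every $K\ge4$, $H\ge4$, and $\epsilon\in(0,1]$, the parameter $\theta$ can be chosen so that $D_1=0$, $D_2\le\epsilon$, and

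$$
D_K\ge\begin{cases}c\min\{1,\ H\sqrt K\,\epsilon\}&\text{in the episodic instance},\\[2pt] c\min\{1,\ (H^2+H\sqrt K)\,\epsilon\}&\text{in the discounted instance}.\end{cases}
$$

Both questions therefore have a positive answer. The table lists the worst-case factor by which an error on the tested policies grows on $K$-option policies. Here $\tilde O$ hides powers of $\log(e/\epsilon)$.

| Tested policies | Episodic | Discounted |
|---|---|---|
| Flat | unbounded | unbounded |
| Two options | $\Theta(H\sqrt K)$ | $\tilde O(H^2\sqrt K)$ and $\Omega(H^2+H\sqrt K)$ |
| Three options | $O(H\sqrt K)$ | $\tilde O(H\sqrt K)$ |

## 5 Related Work

The results connect to hierarchical OPE, value equivalence, and behavioral comparison of probabilistic systems.

Guo et al. (2017) evaluate option policies by importance sampling, and Deng and Hanna (2026) do so by intra-option regression. Both study the estimation error for a given target. Our question concerns what accuracy on one class of targets implies for another.

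Grimm et al. (2021) show that many models can share all flat value functions. Letcher et al. (2026) show that this can persist across all discount factors, and Kastner et al. (2023) show that such models can fail at risk-sensitive planning. Proposition 2.3 is a simple observation of the same kind. The new content is that two options remove the failure for all policies, together with the rates. In verification, Kiefer and Tang (2020) compare labelled MDPs through traces and bisimulation under memoryless strategies. Nixon (2026) builds POMDP abstractions from what bounded agents can distinguish.

Several ingredients are classical. The normal form combines potential-based shaping (Ng et al., 1999) with a Doob transform. Weisz et al. (2023) use a related range of values at a state to identify states that can be skipped. The cut norm is due to Frieze and Kannan (1999), and Lemma A.1 is Littlewood's mixed-norm argument. The hard instances use the standard spectral discrepancy bound for Hadamard matrices.

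## 6 Conclusion

The gap between flat and hierarchical evaluation occurs only once. Flat policies leave hierarchical returns undetermined, whereas two options determine the return of every policy. For approximate agreement, the loss is polynomial in the horizon and the number of options.

The guarantees are information-theoretic. They assume accuracy on all two-option policies and do not provide an efficient test. They also need full observability. Suppose an environment displays $2k$ symbols in a uniformly random even order, or a uniformly random odd order, before the state $z$. The alternating sum of the products of $2k$ matrices of size $k\times k$ vanishes (Amitsur and Levitzki, 1950). Hence no $k$-option policy separates the two cases, although a history-dependent policy does.

Two questions remain open. We have not determined the joint dependence on $H$ and $K$ for two options in discounted models. We also do not know how much further the loss falls when the tests use three or more options.

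## A Theoretical Analysis

Beyond elementary dynamic programming and optimal stopping, the proofs use three standard facts.

- **Occupancy polytope** (Puterman, 1994; Altman, 1999). The state-action occupancy of any policy is a convex combination of those of deterministic flat policies.
- **Khintchine's inequality** (Szarek, 1976). For independent uniform signs $\varsigma_o$, we have $(\sum_oa_o^2)^{1/2}\le\sqrt2\,\mathbb E|\sum_o\varsigma_oa_o|$.
- **Markov's polynomial inequality.** A polynomial $q$ of degree at most $k$ satisfies $\max_{[0,1]}|q'|\le2k^2\max_{[0,1]}|q|$.

**Proof of Proposition 2.3.** Start uniformly in $\{x_0,x_1\}$. State $x_i$ leads to $y_i$ in $\mathcal M$ and to $y_{1-i}$ in $\mathcal M'$. Both $y_0$ and $y_1$ lead to $z$, where action $a\in\{0,1\}$ leads to an absorbing state $z_a$. The reward is $1-\gamma$ at $z_1$ and zero elsewhere.

A flat policy has equal values at $y_0$ and $y_1$ and visits them equally often. Its action-values and occupancy therefore agree in the two models.

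Now let option $i$ always play action $i$, and draw option $i$ at $x_i$. Options terminate only at $y_0$, where option 0 is drawn. This policy has return $\gamma^3/2$ in $\mathcal M$ and $0$ in $\mathcal M'$. ∎

### A.1 The Normal Form

**Proof of Lemma 3.1.** For every $(s,a)$,

$$
W(s)=[Q^-(s,a)-V^-(s)]+(PW)(s,a)+[V^+(s)-Q^+(s,a)],
$$

and all three terms are nonnegative. This gives the inequalities for $\tilde r$. It also shows that all three terms vanish where $W(s)=0$. Hence, at every state,

$$
W(s)\tilde P(s'\mid s,a)=P(s'\mid s,a)W(s'),\qquad W(s)\tilde r(s,a)=r(s,a)+(PV^-)(s,a)-V^-(s).
$$

Multiplying the first identity along a path gives $\tilde d^\Pi=d^\Pi\odot W$. It also shows that, when $W(s)>0$, the probability of surviving $t$ steps from $s$ is at most $1/W(s)$ times that in $\mathcal M$. So the expected lifetime is finite.

Summing the second identity against an occupancy telescopes to the formulas for $J$ and $Wv^\pi$. Values are at most one because $\tilde r$ is at most the stopping probability. The values of $\pi^\pm$ follow from the formula for $Wv^\pi$ where $W>0$, and from the definition where $W=0$. ∎

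**Lemma A.1.** If $\sum_{o=1}^K|f_o|\le1$ and $|g_o|\le1$ pointwise, then $\big|\sum_o\langle f_o,g_o\rangle_\pi\big|\le\sqrt{2K}\,\chi$.

*Proof.* Put $\xi_o=(\tilde d'^\pi\odot f_o)(\tilde P_\pi-\tilde P'_\pi)$. Applying Cauchy–Schwarz and Khintchine's inequality at each state gives

$$
\sum_o\|\xi_o\|_1\le\sqrt{2K}\;\mathbb E\Big\|\sum_o\varsigma_o\xi_o\Big\|_1 .
$$

The last norm is at most $\chi$, because $|\sum_o\varsigma_of_o|\le1$. ∎

**Proof of Proposition 3.2.** Let $\Pi$ have $K$ options. In $\tilde{\mathcal M}$, let $v^\Pi(s)$ be its value when started at $s$, and let $U_o(s)$ be its value on arrival at $s$ with option $o$. Sum the Bellman equation of $\tilde{\mathcal M}$ against the state-option-action occupancy of $\tilde{\mathcal M}'$. With $c_0=\rho V^--\rho'V'^-$, this gives

$$
J(\Pi)-J'(\Pi)=c_0+(\tilde\rho-\tilde\rho')v^\Pi+\tilde d'^\Pi(\tilde r-\tilde r')+\sum_{s,o,a}\tilde d'^\Pi(s,o,a)\,[(\tilde P-\tilde P')U_o](s,a). \tag{1}
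$$

Write the state-action occupancy as $\tilde d'^\Pi=\sum_i\lambda_i\tilde d'^{\pi_i}$, a convex combination over deterministic flat policies. Put $f_{i,o}(s)=\tilde d'^\Pi(s,o,\pi_i(s))/\tilde d'^\Pi(s,\pi_i(s))$, with $0/0=0$. The last term of (1) equals $\sum_i\lambda_i\sum_o\langle f_{i,o},U_o\rangle_{\pi_i}$. By Lemma A.1, its absolute value is at most $\sqrt{2K}\chi$.

Now apply (1) to each $\pi_i$ and average with weights $\lambda_i$. The left side is at most $D_1$ in absolute value, and the last term is at most $\chi$. Subtract this average from (1). The terms $c_0$ and $\tilde d'^\Pi(\tilde r-\tilde r')$ cancel, and the initial terms differ by at most $\|\tilde\rho-\tilde\rho'\|_1$. This proves the bound on $D_K$.

For a history-dependent $\Pi$, the last term of (1) becomes $\sum_{s,a}\tilde d'^\Pi(s,a)[(\tilde P-\tilde P')U_{s,a}](s,a)$. Here $U_{s,a}\in[0,1]^{\mathcal S}$ is the continuation value averaged over histories ending in $(s,a)$. Apply Lemma A.1 to the indicators of the $|\mathcal S|$ states and conclude as before. ∎

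The two models may have different best and worst policies. The next lemma shows that this does not matter.

**Lemma A.2.** Let $\xi,\xi'$ be nonnegative measures and let $\pi$ be flat. Suppose that every flat $\sigma$ satisfies

$$
\|\xi\odot(V^\sigma-V^\pi)-\xi'\odot(V'^\sigma-V'^\pi)\|_1\le\zeta .
$$

Then $\|\xi\odot W-\xi'\odot W'\|_1\le4\zeta$, and $(\xi'\odot W')\,|v^\sigma-v'^\sigma|\le8\zeta$ for every flat $\sigma$.

*Proof.* The measure $e(\sigma,\tau)=\xi\odot(V^\sigma-V^\tau)-\xi'\odot(V'^\sigma-V'^\tau)$ has norm at most $2\zeta$. By extremality of $\pi^\pm$ and $\pi'^\pm$, pointwise,

$$
e(\pi'^+,\pi'^-)\le\xi\odot W-\xi'\odot W'\le e(\pi^+,\pi^-),
$$

$$
e(\sigma,\pi'^-)\le\xi\odot(Wv^\sigma)-\xi'\odot(W'v'^\sigma)\le e(\sigma,\pi^-).
$$

Both middle terms therefore have norm at most $4\zeta$. Multiplying the first by $v^\sigma\in[0,1]$ and subtracting it from the second gives the last claim. ∎

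Consider two options $\pi,\sigma$ that never terminate, with $\sigma$ drawn with probability $g(s_0)$. The return is $J(\pi)+(\rho\odot g)(V^\sigma-V^\pi)$. Take $g$ to be the indicator of the set where $\rho\odot(V^\sigma-V^\pi)$ exceeds its primed counterpart, and then the indicator of the complement. Subtracting the two discrepancies verifies the hypothesis of Lemma A.2 for $\rho,\rho'$ with $\zeta=2D_2$. Thus, in both settings,

$$
\|\tilde\rho-\tilde\rho'\|_1\le8D_2. \tag{2}
$$

### A.2 Episodic Models

**Proof of Theorem 3.3.** Fix a deterministic flat $\pi$, a flat $\sigma$, a layer $t<H$, and $f,g:\mathcal S\to[0,1]$. Let $d_t$ be the restriction of $d^\pi$ to layer $t$.

Option 0 plays $\pi$. Option 1 plays $\pi$ through layer $t$ and $\sigma$ afterwards. The policy uses option 0 before layer $t$. On layer $t$ it redraws, choosing option 1 with probability $f(s)$. On layer $t+1$, option 1 is replaced by option 0 with probability $1-g(s')$. There are no other terminations. The return is

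$$
J(\pi)+(\xi\odot g)(V^\sigma-V^\pi),\qquad \xi=(d_t\odot f)P_\pi .
$$

As in the proof of (2), Lemma A.2 applies with $\zeta=2D_2$. It yields

$$
\|(\tilde d_t\odot f)\tilde P_\pi-(\tilde d'_t\odot f)\tilde P'_\pi\|_1\le8D_2 .
$$

Taking $f\equiv1$, and using (2) on the first layer, gives $\|\tilde d_t-\tilde d'_t\|_1\le8D_2$ for every $t$. Splitting a signed $f$ with $|f|\le1$ into its positive and negative parts gives

$$
\|(\tilde d'_t\odot f)(\tilde P_\pi-\tilde P'_\pi)\|_1\le16D_2+8D_2 .
$$

Hence $\chi\le24(H-1)D_2$. Proposition 3.2, (2), and $24(1+\sqrt2)<58$ finish the proof. ∎

### A.3 Discounted Models

Throughout, $D_2\le\epsilon$, $L=\log(e/\epsilon)$, and $\eta=H^2L^4\epsilon$. Write $G_\sigma=(I-P_\sigma)^{-1}$, and define $\tilde G_\sigma$ likewise.

**Lemma A.3.** Let $\phi(x,y)=\sum c_{ij}x^iy^j$ satisfy $\sum|c_{ij}|2^{i+j}\le10$ and $|\phi|\le\epsilon$ on $[0,1]^2$. Then $|c_{10}|\le CL^2\epsilon$ and $|c_{11}|\le CL^4\epsilon$.

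*Proof.* Truncate at total degree $\lceil\log_2(10/\epsilon)\rceil$. The resulting polynomial is bounded by $2\epsilon$ on the square. Apply Markov's inequality in $x$, and then in $y$. ∎

**Lemma A.4 (Slow switching).** Let $\pi,\sigma$ be flat and $|f|\le2$. Put $m=(\tilde d^\pi\odot f)\tilde G_\sigma$ and $m'=(\tilde d'^\pi\odot f)\tilde G'_\sigma$. Then

$$
\|\tilde d^\pi-\tilde d'^\pi\|_1\le C\eta,\qquad\|(m-m')\odot(v^\sigma-v^\pi)\|_1\le C\eta .
$$

*Proof.* By linearity assume $0\le f\le1$, and let $0\le g\le1$.

**Step 1: A family of two-option policies.** Options 0 and 1 play $\pi$ and $\sigma$. On each arrival at a state $s$, option 0 first becomes 1 with probability $xf(s)$. Then option 1 becomes 0 with probability $yg(s)$. The initial state is treated as an arrival with option 0. For $0\le x,y\le1/20$, this is the two-option policy with

$$
\mu(1\mid s)=xf(s)(1-yg(s)),\qquad\beta_0\equiv1,\qquad\beta_1(s)=yg(s)/\mu(0\mid s).
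$$

Expand its return $F(x,y)$ over paths as a power series. Replace each coefficient by its absolute value and set $x=y=1/(10H)$. Each switching stage then has total weight at most $1+1/(5H)$. The series is therefore at most

$$
\frac1H\sum_{t\ge0}\gamma^t\Big(1+\frac1{2H}\Big)^{t+1}\le3 .
$$

So Lemma A.3 applies to $(F-F')\big(x/(20H),\,y/(20H)\big)$.

**Step 2: The coefficients.** At $x=0$, let $h_y(s)$ be the value of holding option 1 just before the second stage at $s$, minus $V^\pi(s)$. Then

$$
\partial_xF(0,y)=(d^\pi\odot f)h_y,\qquad h_y=(1-yg)\,(r_\sigma+P_\sigma V^\pi-V^\pi+P_\sigma h_y).
$$

Thus $h_0=V^\sigma-V^\pi$ and $\partial_yh_y|_{y=0}=-G_\sigma(gh_0)$. The coefficient of $x$ in $F$ is $(d^\pi\odot f)h_0$, and that of $xy$ is $-(d^\pi\odot f)G_\sigma(gh_0)$.

The first coefficient agrees in the two models to within $CHL^2\epsilon$ for all $\pi,\sigma,f$. Lemma A.2 then gives the first claim, and also

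$$
\tilde d'^\Pi\,|v^\sigma-v'^\sigma|\le CHL^2\epsilon \tag{3}
$$

for all flat $\Pi$ and $\sigma$. By the occupancy polytope, (3) holds for every policy $\Pi$.

The second coefficient agrees to within $C\eta$ for all $g$. By Lemma 3.1, this says

$$
\|m\odot(v^\sigma-v^\pi)-m'\odot(v'^\sigma-v'^\pi)\|_1\le C\eta. \tag{4}
$$

**Step 3: Replacing the primed values.** We have $0\le m'\le\sum_{k\ge0}\tilde\rho'(\tilde P'_\pi)^k\tilde G'_\sigma$. The $k$th term has mass at most $H\gamma^k$. It is also dominated by the occupancy of the policy that changes from $\pi$ to $\sigma$ at time $k$. Use (3) for $k<\lceil HL\rceil$ and the mass bound for the remaining terms. For every flat $\tau$,

$$
m'\,|v^\tau-v'^\tau|\le CH^2L^3\epsilon+H^2\epsilon\le C\eta .
$$

Taking $\tau=\sigma$ and $\tau=\pi$ in this bound and combining with (4) proves the second claim. ∎

**Lemma A.5 (Time reversal).** Let $Q$ be a substochastic matrix of spectral radius below one, and let $G=(I-Q)^{-1}$. For a measure $d\ge0$, put $m=dG$ and $\kappa=d/m\in[0,1]$, with $0/0=0$. Let $\Omega=\{G\kappa\le2L\}$. Then

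$$
d(\Omega^c)\le2e^{-L}\|d\|_1\qquad\text{and}\qquad G(\kappa\mathbf 1_\Omega)\le2L\ \text{ everywhere}.
$$

*Proof.* The second claim follows from the strong Markov property at the first entrance to $\Omega$.

For the first, define $Q^*(s',s)=m(s)Q(s,s')/m(s')$ on $\{m>0\}$. Since $m=d+mQ$, its row sums are $1-\kappa$. Put $\ell=\mathbf 1-Q\mathbf 1$. A complete path $s_0,\dots,s_T$ started from $d$ has weight

$$
d(s_0)\prod_{t=1}^TQ(s_{t-1},s_t)\,\ell(s_T)=m(s_T)\ell(s_T)\prod_{t=1}^TQ^*(s_t,s_{t-1})\,\kappa(s_0).
$$

Read backwards, it is a chain that starts from a measure of mass $m\ell=\|d\|_1$ and stops at $s$ with probability $\kappa(s)$.

For such a chain, $\mathbb E\exp(\frac12\sum_t\kappa(s_t))\le2$ from every start. This follows by induction on a cap on the path length, because $e^{\kappa/2}(\kappa+2(1-\kappa))\le2$. Jensen's inequality in forward time now gives $\sum_sd(s)e^{(G\kappa)(s)/2}\le2\|d\|_1$, which implies the claim. ∎

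**Proof of Theorem 3.4.** By Proposition 3.2 and (2), it suffices to show $\chi\le CL\eta$. This proof takes place entirely in the normal forms, so we drop tildes. Fix a deterministic flat $\pi$ attaining $\chi$, and write $v=v^\pi$, $d=d^\pi$, and $d'=d'^\pi$. Until Step 5, fix $g$ with $|g|\le1$ that vanishes outside $\{v\le1/2\}$.

**Step 1: A flow estimate.** Set $N=50$ and $\delta=1/100$. Suppose that a flat policy $\tau$, a measure $\xi'$, and a function $\psi$ with $|\psi|\le1$ satisfy, pointwise,

$$
|\xi'(I-P'_\tau)|\le2d',\qquad|(I-P_\tau)\psi|\le4\delta^{-2}\,|v^\tau-v|. \tag{5}
$$

Write $\xi'(I-P'_\tau)=d'\odot f_0$ with $|f_0|\le2$, and put $\xi=(d\odot f_0)G_\tau$. Then

$$
\xi'(P_\tau-P'_\tau)\psi=((d'-d)\odot f_0)\psi+(\xi-\xi')(I-P_\tau)\psi .
$$

Lemma A.4 bounds both terms, so

$$
|\xi'(P_\tau-P'_\tau)\psi|\le C\eta. \tag{6}
$$

**Step 2: Improving policies.** For $1\le j\le N+1$, put $c_j=1/2+j\delta$. Let $u_j\ge0$ be the optimal stopping value of the payoff $c_j-v$ under $P_\pi$, with payoff zero if the process ends first. It satisfies $u_j=\max\{c_j-v,\ P_\pi u_j\}$. For $j\le N$, let $\sigma_j$ play $\pi^+$ on $Z_j=\{u_j=c_j-v\}$ and $\pi$ elsewhere. We claim that

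$$
v^{\sigma_j}-v\ge u_j. \tag{7}
$$

The function $w=v+u_j$ is at least $c_j$ everywhere. Outside $Z_j$ it satisfies $w=r_\pi+P_\pi w$. On $Z_j$, the relations $r_{\pi^+}+P_{\pi^+}\mathbf 1=1$ and $c_j\le1$ give $w=c_j\le r_{\pi^+}+P_{\pi^+}w$. Thus $w\le r_{\sigma_j}+P_{\sigma_j}w$, and iterating proves (7).

**Step 3: Adjusting the test function.** The sets $B_j=\{u_j<\delta^2\}$ decrease in $j$, so the sets $Y_j=B_j\setminus B_{j+1}$ are disjoint. The function $g$ vanishes on $B_j$, since $u_j\ge\delta$ on $\{v\le1/2\}$.

Run $P_{\sigma_j}$ from $s$ until it first lies outside $B_j$. Let $g_j(s)$ be the expected value of $g$ at that state, counting zero if the process ends first. Then $|g_j|\le1$, $g_j=g$ outside $B_j$, and

$$
(I-P_{\sigma_j})g_j=0\quad\text{on }B_j. \tag{8}
$$

Stopping on entrance to $\{v\le c_j\}$ shows that $u_{j+1}$ is at least $\delta$ times the probability that $\pi$ enters this set. From $B_{j+1}$, that probability is therefore below $\delta$. Outside $\{v\le c_j\}$ we have $\sigma_j=\pi$ and $g=0$. Hence $\sigma_j=\pi$ and $|g_j|\le\delta$ on $B_{j+1}$. Each state lies in at most one $Y_j$, so

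$$
\frac1N\sum_{j=1}^N|g_j-g|\le\delta+\frac1N=0.03. \tag{9}
$$

**Step 4: Inserting the tested transition.** Fix $j\le N$. We show that

$$
|\langle f,g_j\rangle_\pi|\le CL\eta\qquad\text{whenever }|f|\le1\text{ and }f=0\text{ on }Y_j. \tag{10}
$$

We may assume $f\ge0$. Write $\sigma=\sigma_j$, $m=dG_\sigma$, and $m'=d'G'_\sigma$. Take $\kappa$ and $\Omega$ from Lemma A.5 with $Q=P_\sigma$. Define

$$
\nu(s)=\begin{cases}f(s)\,d'(s)&s\in B_{j+1},\\ f(s)\min\{d'(s),\ \kappa(s)m'(s)\}&s\in\Omega\setminus B_j,\\ 0&\text{otherwise.}\end{cases}
$$

Since $d=\kappa m$, we have $d'-\kappa m'=(d'-d)+\kappa(m-m')$. Therefore

$$
\|d'\odot f-\nu\|_1\le d(\Omega^c)+2\|d-d'\|_1+\sum_{s\notin B_j}|m(s)-m'(s)|\le C\eta. \tag{11}
$$

The first term is bounded by Lemma A.5 with $\|d\|_1\le H$. The other two are bounded by Lemma A.4, since (7) gives $v^\sigma-v\ge\delta^2$ outside $B_j$.

Put $\alpha=\delta^2/(4L)$ and $\xi'=m'+\alpha\nu$. Let $\tau$ play $\pi$ with probability $\alpha\nu/\xi'$, with $0/0=0$, and $\sigma$ otherwise. Then

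$$
\xi'P_\tau=m'P_\sigma+\alpha\nu P_\pi,\qquad \xi'P'_\tau=m'P'_\sigma+\alpha\nu P'_\pi. \tag{12}
$$

It follows that $\xi'(I-P'_\tau)=d'+\alpha\nu-\alpha\nu P'_\pi$. This lies between $0$ and $2d'$, because $\nu\le d'$ and $d'P'_\pi\le d'$.

The policies $\tau$ and $\sigma$ coincide on $B_j$, since $\sigma=\pi$ on $B_{j+1}$ and $\nu=0$ on $Y_j$. Elsewhere they differ with probability at most $\alpha\kappa\mathbf 1_\Omega$. Action-values lie in $[0,1]$, so Lemma A.5 gives

$$
v^\sigma-v^\tau=G_\sigma(r_\sigma+P_\sigma v^\tau-v^\tau)\le\alpha\,G_\sigma(\kappa\mathbf 1_\Omega)\le\delta^2/2 .
$$

Thus $v^\tau-v\ge\delta^2/2$ outside $B_j$. Together with (8), this verifies (5) with $\psi=g_j$ for both pairs $(\tau,\xi')$ and $(\sigma,m')$.

Subtract the two instances of (6) and use (12). The result is $\alpha|\nu(P_\pi-P'_\pi)g_j|\le C\eta$. With (11), this proves (10).

**Step 5: Absorbing the remainder.** For any $f$ with $|f|\le1$,

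$$
\langle f,g\rangle_\pi=\frac1N\sum_{j=1}^N\langle f\mathbf 1_{Y_j^c},g_j\rangle_\pi+\frac1N\sum_{j=1}^N\langle f\mathbf 1_{Y_j},g_j\rangle_\pi+\Big\langle f,\ \frac1N\sum_{j=1}^N(g-g_j)\Big\rangle_\pi .
$$

By (10), Lemma A.1, and (9), the three terms are at most $CL\eta$, $\sqrt{2/N}\,\chi=0.2\chi$, and $0.03\chi$.

The same bound holds when $g$ vanishes outside $\{v>1/2\}$. To see this, run Steps 2–4 with the nonnegative reward $1-r-P\mathbf 1$. This replaces every $v^\tau$ by $1-v^\tau$ and exchanges $\pi^+$ with $\pi^-$. It changes neither (5) nor the conclusions of Lemma A.4.

Splitting a general $g$ into these two parts gives $\chi\le CL\eta+0.46\chi$. Since $\chi$ is finite, $\chi\le CL\eta$. ∎

**Proof of Proposition 3.5.** We restore tildes. Fix flat $\pi,\sigma$ and $f,g:\mathcal S\to[0,1]$. Options 0 and 1 play $\pi$, and option 2 plays $\sigma$. Their termination probabilities are $b$, $1$, and $0$, where $b\in\{0,1/(3H)\}$. Set $\mu(1\mid s)=xf(s)$ and $\mu(2\mid s)=yg(s)$.

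Take absolute coefficients in the expansion of the return $F(x,y)$ and set $x=y=1/4$. Give the three options weights $1,3,1$. A draw from $\mu$ has weighted mass at most $5/2$, so each step multiplies the weighted mass by at most $1+3b/2$. The series is therefore at most $5$, and Lemma A.3 applies to $(F-F')(x/8,y/8)$.

At $y=0$, the probability $q_t$ of a draw at time $t$, given the path, satisfies $q_0=1$ and $q_{t+1}=b+(1-b)xf(s_t)q_t$. The coefficient of $xy$ in $F$ is thus

$$
(1-b)\,\big(((1-b)\rho+b\,d^\pi)\odot f\big)\,P_\pi\big(g\,(V^\sigma-V^\pi)\big).
$$

Combining the two values of $b$ verifies the hypothesis of Lemma A.2 for $\xi=(d^\pi\odot f)P_\pi$, with $\zeta=CHL^4\epsilon$. Hence

$$
\|(\tilde d^\pi\odot f)\tilde P_\pi-(\tilde d'^\pi\odot f)\tilde P'_\pi\|_1\le CHL^4\epsilon .
$$

The case $f\equiv1$ and (2) give the same bound for $\|\tilde d^\pi-\tilde d'^\pi\|_1$. So $\chi\le CHL^4\epsilon$, and Proposition 3.2 applies. ∎

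**Proof of Corollary 3.6.** Lemma 3.1 shows that statement 3 implies statement 2, which implies statement 1.

Suppose $D_2=0$. The minimal returns agree because both are attained by flat policies, and (2) gives $\tilde\rho=\tilde\rho'$. The proofs above, with $\epsilon\to0$ in the discounted case, give $\chi=0$. Their uses of Lemma A.2 also give $v^\sigma=v'^\sigma$, for every flat $\sigma$, at all states reachable in $\tilde{\mathcal M}'$.

Let $s$ be such a state and let $a$ be an action. Some deterministic flat $\pi$ with $\pi(s)=a$ reaches $s$. Then $\chi=0$ forces $\tilde P(\cdot\mid s,a)=\tilde P'(\cdot\mid s,a)$. The Bellman equation for $\pi$ then forces $\tilde r(s,a)=\tilde r'(s,a)$. Exchanging the two models completes the proof. ∎

### A.4 Lower Bounds

**Proof of Theorem 4.1.**

**Step 1: What one probe contributes.** Fix a two-option policy and put $q(s)=\beta_0(s)\mu(1\mid s)+\beta_1(s)\mu(0\mid s)\in[0,1]$. Its option evolves as follows. On arrival at $s$, with probability $q(s)$ it is *overwritten* by a bit independent of its old value. Otherwise it is kept. Let $q_{\mathcal X}$ and $q_{\mathcal Y}$ be the averages of $q$ over $\mathcal X$ and $\mathcal Y$.

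Arrivals in $\mathcal X$ are uniform and independent of the past. The occupancy is therefore uniform on $\mathcal X$, and the share of option 1 at $x$ is $b+e(x)$, with $b$ constant and $|e(x)|\le q(x)$.

All states $y$ have the same outgoing transitions. In $\mathcal M'$, the arrival values of the two options at $y$ therefore differ by $(1-q(y))\Gamma$ for a constant $\Gamma$. By coupling, $|\Gamma|$ is at most the probability of no overwrite between leaving $y$ and reaching $z$.

Use the analogue of (1) for the original models, with occupancies from $\mathcal M$ and values from $\mathcal M'$. Only probes contribute. Terms that do not depend on both $x$ and $y$ cancel, because $E$ has zero row and column sums. Per unit of probe occupancy, the absolute contribution to $J-J'$ is

$$
\frac{2\theta|\Gamma|}{n^2}\Big|\sum_{x,y}e(x)E_{xy}q(y)\Big|\le2\theta|\Gamma|\min\Big\{q_{\mathcal X}q_{\mathcal Y},\ \sqrt{2q_{\mathcal X}q_{\mathcal Y}/n}\Big\}. \tag{13}
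$$

The second bound uses $\|E\|=\sqrt{2n}$ and $q^2\le q$. A flat policy can be represented with $q\equiv0$, so $D_1=0$.

**Step 2: The episodic instance.** Let $a_t$ be the larger of $q_{\mathcal X}$ and $q_{\mathcal Y}$ in round $t$. The rounds are independent, and $x$ and $y$ are each uniform. So $|\Gamma|\le\prod_{k>t}(1-a_k)$ in round $t$. By (13) and telescoping,

$$
|J-J'|\le2\theta\sqrt{2/n}\,\sum_ta_t\prod_{k>t}(1-a_k)\le\theta\sqrt{8/n}.
$$

Now use one option $o_x$ for each of the $n$ labels $x$, and one *alarm* option. The policy starts with some $o_x$. Each $o_x$ terminates at every $x'\in\mathcal X$, where $o_{x'}$ is drawn. It terminates at $y$ exactly when $(x,y)$ is forbidden, and the alarm is drawn there. The alarm never terminates, and it is the only option that plays action 1 at $z$.

This policy has $J=0$ and $J'=1-(1-\theta)^T$, which is at least $T\theta/2$ for $\theta\le1/T$. Take $\theta=\min\{1/T,\ \epsilon\sqrt{n/8}\}$ and use $T\ge H/5$.

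**Step 3: The discounted instance.** To reach $z$ after leaving $y$, the chain must finish its stay in the loop through $\mathcal Y$ and then complete a stay in $\mathcal X$. These stays are independent. They avoid an overwrite with probabilities at most

$$
\frac p{1-(1-p)(1-q_{\mathcal Y})}\qquad\text{and}\qquad\frac{2p}{1-(1-2p)(1-q_{\mathcal X})} .
$$

The denominators are at least $q_{\mathcal Y}$ and $q_{\mathcal X}$, so $q_{\mathcal X}q_{\mathcal Y}|\Gamma|\le2p^2$. Also $|\Gamma|\le1$, and the total probe occupancy is at most $pH=1/2$. By (13),

$$
D_2\le\theta\min\Big\{\frac1{2H^2},\ \frac1{H\sqrt n}\Big\}.
$$

Add an *idle* option to the policy of Step 2. Each $o_x$ terminates at the relay, where the idle option is drawn. The idle option never terminates and plays action 0. The policy has $n+2\le K$ options, and $J=0$.

In $\mathcal M'$, before discounting, consider the event that the first stay in $\mathcal X$ ends in a forbidden probe and the second ends at $z$. It has probability $\theta/4$. Given this event, the rewarding state is reached after $6H+2\le7H$ steps on average. Jensen's inequality gives $J'\ge\theta\gamma^{7H}/4\ge c\theta$. Taking $\theta=\min\{1,\ \epsilon\max\{2H^2,H\sqrt n\}\}$ completes the proof. ∎
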